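# A Short Proof of Consistency for the Spline Estimator in Functional Linear Regression with Functional Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prchal and Sarda estimate the kernel of a linear relation between two random curves by penalized tensor product splines. We give a short, self-contained proof of their theorem that the prediction error tends to zero for i.i.d. data. It rests on the normal equations and on one inequality obtained from Taylor's formula. The same tools give their theorems on existence and uniqueness and on prediction in a stable ARH(1) process. We assume moments of order four, a covariance operator that is positive on polynomials of degree below the penalty order, numbers of knots tending to infinity, and a penalty parameter tending to zero no faster than $n^{-1/2}$. These conditions follow from the original ones once a sign misprint is corrected and the growth of the knots is made explicit. Smoothness of the kernel, boundedness of the predictor and an upper bound on the number of knots are not needed.

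*Key words:* Functional linear regression, functional response, ARH(1), penalized splines, consistency.

## 1 Introduction

When two quantities are recorded almost continuously, it is natural to regard each record as a curve and to predict one curve from the other. The basic model for this purpose is

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

with centered variables and an unknown square integrable kernel $\beta$. The pairs may be independent, as in Ramsay and Silverman [1], or may be consecutive terms of a time series, as in the ARH(1) process of Bosq [2].

Prchal and Sarda [3] propose one penalized B-spline estimator for both cases. Their main theorem states its consistency for the prediction error with independent pairs. Two companion theorems concern its existence and the autoregressive case.

Their proof adapts that of Cardot et al. [4] for a scalar response. It first bounds the smallest eigenvalue of a Kronecker product system through estimates on B-spline matrices. It then introduces a noise-free estimator and bounds the variance through explicit weights. The bias requires a spline approximation theorem, a convexity argument and a separate trace computation for the nonlinear part of $\mathsf E[Y|X]$. Several of these steps are taken from Cardot et al. [4,5].

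We know of no other proof of these theorems, although related estimators have been studied in depth. For a scalar response, Crambes et al. [6] obtain optimal rates from eigenvalue bounds, and Kalogridis and Van Aelst [7] treat penalized splines under a condition on the smallest eigenvalue of the design. Sun et al. [8] and Wang et al. [9] study reproducing kernel estimators for a functional response, and Mas and Roche [10] study a ridge estimator for the autoregression, all under assumptions on eigenvalue decay. Closest in aim is the elementary analysis of ridge regression by Mourtada and Rosasco [11], based on exchangeability and operator convexity. It assumes a definite penalty and a linear conditional mean, neither of which is available here.

Our proof avoids the B-spline basis and the division into bias and variance. We show that the quadratic part of the criterion controls the $L^2$ norm, with a constant that does not depend on the knots. We then test the normal equations against the difference between the estimator and an arbitrary spline, and apply the Cauchy–Schwarz inequality. For independent pairs, probability enters only through the variances of two sample means. From approximation theory we need only the density of polynomials in $L^2$.

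The ingredients have antecedents. Taylor's formula, a population version of the lower bound on the criterion, and the comparison of the empirical and true covariance operators all occur in [3,4]. Working in a norm that includes the penalty is standard, see van de Geer [12] or Huang and Su [13]. So is measuring the bias by a penalized approximation error, as in [11]. For the autoregression we use the stability idea of Bousquet and Elisseeff [14], deleting a block of observations as Mohri and Rostamizadeh [15] do for mixing sequences. Our contribution is to arrange these ideas so that the remaining steps of the original proof can be dropped.

Sections 2 and 3 describe the models and the estimator. Section 4 states the results and compares their hypotheses with those of [3]. The proofs are in the Appendix.

## 2 The regression and autoregression models

As in [3], we work on $[0,1]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer both to $L^2([0,1])$ and to the space of kernels $L^2([0,1]^2)$. For a kernel $f$ and curves $x,y$, write

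$$(fx)(t)=\int_0^1x(s)f(s,t)\,ds,\qquad (x\otimes y)(s,t)=x(s)y(t).$$

Then $\langle fx,y\rangle=\langle f,x\otimes y\rangle$ and $\|x\otimes y\|=\|x\|\|y\|$. We identify $f$ with the operator $x\mapsto fx$, whose norm satisfies $\|f\|_{\rm op}\le\|f\|$. Model (1) becomes $Y_i=\beta X_i+\varepsilon_i$.

Let $\Gamma_X=\mathsf E\,X_1\otimes X_1$ and $\Gamma_n=n^{-1}\sum_{i=1}^nX_i\otimes X_i$. For $G=\Gamma_X$ or $G=\Gamma_n$, define the semi-norm

$$\|f\|_G^2=\int_0^1\langle Gf(\cdot,t),f(\cdot,t)\rangle\,dt.\tag{2}$$

Thus $\|f\|_{\Gamma_n}^2=n^{-1}\sum_i\|fX_i\|^2$, and $\|f\|_{\Gamma_X}^2=\mathsf E\|fX_1\|^2$ for nonrandom $f$.

### 2.1 Regression setting

The pairs $(X_i,\varepsilon_i)$ are i.i.d., centered and square integrable, and $\mathsf E\,X_1\otimes\varepsilon_1=0$. We do not assume that $\mathsf E[\varepsilon_1|X_1]=0$.

### 2.2 Autoregressive setting

The errors $(\varepsilon_i,\ i\in\mathbb Z)$ are i.i.d., centered and square integrable. The operator $T:x\mapsto\beta x$ satisfies Bosq's stability condition: $\|T^{j_0}\|_{\rm op}<1$ for some $j_0\ge1$. Hence $\|T^j\|_{\rm op}$ tends to zero geometrically. The data come from the stationary solution of $X_{i+1}=TX_i+\varepsilon_i$, that is,

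$$X_i=\sum_{j\ge0}T^j\varepsilon_{i-1-j},\qquad Y_i=X_{i+1}.\tag{3}$$

## 3 The spline estimator

Fix integers $q_1,q_2$ and $m$ with $0\le m<\min(q_1,q_2)$. A spline of degree $q$ on $k$ equal subintervals of $[0,1]$ is a $C^{q-1}$ function that is a polynomial of degree at most $q$ on each subinterval. Let $\mathcal S$ be the tensor product of the spline spaces with parameters $(q_1,k_1)$ in $s$ and $(q_2,k_2)$ in $t$. The thin plate penalty is

$$J(f)=\sum_{j=0}^m\binom mj\big\|\partial_s^j\partial_t^{m-j}f\big\|^2,$$

and $J(f,g)$ denotes the associated bilinear form. For $\varrho>0$, the estimator $\widehat\beta$ of [3] solves

$$\min_{f\in\mathcal S}\ \frac1n\sum_{i=1}^n\|Y_i-fX_i\|^2+\varrho J(f).\tag{4}$$

Products of B-splines form a basis of $\mathcal S$, so this is problem (10) of [3]. We put $\widehat\beta=0$ when the solution is not unique. The results do not depend on this convention.

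## 4 Convergence results

The parameters $k_1,k_2,\varrho$ are nonrandom and may depend on $n$. We use the following conditions.

**(H.1)** $\langle\Gamma_Xp,p\rangle>0$ for every nonzero polynomial $p$ of degree less than $m$.

**(H.2)** $\mathsf E\|X_1\|^4<\infty$ and $\mathsf E\big(\|X_1\|^2\|\varepsilon_1\|^2\big)<\infty$.

**(H.3)** $k_1,k_2\to\infty$, $\varrho\to0$ and $\liminf\sqrt n\,\varrho>0$.

**Theorem 1** *In either setting, assume (H.1) and (H.2). There are events $\Omega_n$, determined by $X_1,\dots,X_n$ and with $P(\Omega_n)=1-O(1/n)$, on which problem (4) has exactly one solution for all $k_1,k_2$ and all $\varrho>0$.*

For the main theorem, let $\mathsf E_{\boldsymbol X}$ denote expectation given $X_1,\dots,X_n$, and put

$$a_n=\inf_{g\in\mathcal S}\big\{\|\beta-g\|^2+\varrho J(g)\big\}.$$

**Theorem 2** *In the regression setting, assume (H.1)–(H.3). Then, for every $\beta\in L^2([0,1]^2)$, we have $a_n\to0$ and*

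$$\mathsf E_{\boldsymbol X}\big\|\widehat\beta-\beta\big\|_{\Gamma_X}^2=O_P\Big(a_n+\frac1{n\varrho}\Big)=o_P(1).$$

*In particular, $\mathsf E_{\boldsymbol X}\|\widehat\beta-\beta\|_{\Gamma_X}=o_P(1)$.*

**Theorem 3** *In the autoregressive setting, assume (H.1)–(H.3). Then*

$$\big\|\widehat\beta X_n-\beta X_n\big\|^2=o_P(1).$$

These statements contain Theorems 1–3 of [3], read as in the Remark below. Indeed, [3] assumes that $\Gamma_X$ is injective, which gives (H.1), and that $\|X_1\|$ is bounded, which gives (H.2). The choice $\varrho\sim n^{-(1-\delta_0)/2}$ with $0<\delta_0<1$ satisfies the requirements on $\varrho$ in (H.3). We do not use the smoothness condition (C.2) of [3], its conditional variance bound (C.3), or its restriction $k_1k_2/(n\varrho)\to0$.

**Remark.** Three points in the statements of [3] have to be corrected or made explicit. In the examples, $\Gamma_X$ is injective.

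(i) The penalty parameter is printed as $\varrho\sim n^{(1-\delta_0)/2}$, without the minus sign. Theorem 1 above covers either sign, but consistency is false if $\varrho\to\infty$. In that case, comparison with $f=0$ in (4) gives $J(\widehat\beta)=o_P(1)$. By Taylor's formula, $\widehat\beta$ then approaches the kernels that are polynomials of degree less than $m$ in $s$. The kernel $\beta=s^m$ is at a positive $\|\cdot\|_{\Gamma_X}$-distance from these.

(ii) The condition $k_1,k_2\to\infty$ is implicit in [3], whose proof lets the spline approximation error tend to zero. If either number is fixed, $\beta=s^{q_1+1}t^{q_2+1}$ stays at a positive distance from $\mathcal S$. We use this condition only to show that $a_n\to0$.

(iii) The stability condition is recalled in Section 2.2 of [3] and underlies the results of [2] used there. It cannot simply be omitted. Take $\beta\equiv1$ and $X_i=\xi+\varepsilon_{i-1}$, where the errors are bounded with $\int\varepsilon_i=0$, and $\xi$ is independent of them and uniform on $\{-1,0,1\}$. If $m\ge1$ and $\xi=0$, adding a constant to $f$ leaves the criterion in (4) unchanged. Uniqueness therefore fails with probability at least $1/3$.

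## 5 Final remarks

Condition (H.1) is necessary for Theorem 1. If it fails for some $p$, then almost surely $p(s)$ can be added to any solution of (4). With independent errors, (H.1) and (H.2) allow Brownian predictors, which are used in the simulations of [3] but excluded by the boundedness assumption there.

The only lower bound on the penalty that we use is $J(f)\ge\|\partial_s^mf\|^2$. The proofs therefore also apply to the exact minimizer for the simplified penalty $\|\partial_s^mf\|^2+\|\partial_t^mf\|^2$ of [3, Section 4.1]. We do not claim that the rate in Theorem 2 is optimal, and we do not treat a data-driven choice of $\varrho$.

## A Proofs

Put

$$\eta_n=\|\Gamma_n-\Gamma_X\|_{\rm op},\qquad U_n=\frac1n\sum_{i=1}^nX_i\otimes\varepsilon_i.$$

In the regression setting, $\Gamma_n-\Gamma_X$ and $U_n$ are means of i.i.d. centered kernels, which are square integrable by (H.2). Hence

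$$\mathsf E\,\eta_n^2=O(1/n),\qquad \mathsf E\|U_n\|^2=O(1/n).\tag{A.1}$$

For the autoregression, (A.1) is verified just before the proof of Theorem 3. In both settings, (2) gives, for every kernel $f$,

$$\big|\,\|f\|_{\Gamma_n}^2-\|f\|_{\Gamma_X}^2\big|\le\eta_n\|f\|^2.\tag{A.2}$$

### Proof of Theorem 1

The polynomials of degree less than $m$ form a finite-dimensional space. By (H.1), there is $c>0$ such that $\langle\Gamma_Xp,p\rangle\ge2c^2\|p\|^2$ on this space. Let

$$\Omega_n=\{\eta_n\le c^2\},\qquad M=\big(\|\Gamma_X\|_{\rm op}+c^2\big)^{1/2}.$$

By (A.1) and Markov's inequality, $P(\Omega_n)=1-O(1/n)$. We work on $\Omega_n$, where both semi-norms in (2) are at most $M\|\cdot\|$.

For $f\in\mathcal S$, write $f=p+r$ with $p(s,t)=\sum_{j<m}\partial_s^jf(0,t)\,s^j/j!$. A $C^1$ function $v$ on $[0,1]$ with $v(0)=0$ satisfies $\|v\|\le\|v'\|$. Applying this $m$ times in the variable $s$ gives

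$$\|r\|\le\|\partial_s^mf\|\le J(f)^{1/2}.$$

Each $p(\cdot,t)$ has degree less than $m$, so $\|p\|_{\Gamma_X}^2\ge2c^2\|p\|^2$. By (A.2),

$$c\|p\|\le\|p\|_{\Gamma_n}\le\|f\|_{\Gamma_n}+M\|r\|.$$

Thus $\|f\|\le c^{-1}\|f\|_{\Gamma_n}+(1+M/c)J(f)^{1/2}$. With $K^2=c^{-2}+(1+M/c)^2$, we obtain

$$\|f\|^2\le K^2\big(\|f\|_{\Gamma_n}^2+J(f)\big),\qquad f\in\mathcal S.\tag{A.3}$$

The criterion in (4) is a quadratic function on the finite-dimensional space $\mathcal S$, with quadratic part

$$N(f)^2=\|f\|_{\Gamma_n}^2+\varrho J(f).$$

By (A.3), this form is positive definite for every $\varrho>0$. The minimizer therefore exists and is unique. $\square$

### Proof of Theorem 2

*A deterministic bound.* We work on $\Omega_n$ with $\varrho\le1$, so that (A.3) gives

$$\sqrt\varrho\,\|f\|\le K\,N(f),\qquad f\in\mathcal S.\tag{A.4}$$

The normal equations of (4) are

$$\frac1n\sum_{i=1}^n\langle Y_i-\widehat\beta X_i,fX_i\rangle=\varrho J(\widehat\beta,f),\qquad f\in\mathcal S.$$

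Take any $g\in\mathcal S$ and choose $f=\widehat\beta-g$. The equations become

$$N(f)^2=\frac1n\sum_{i=1}^n\langle Y_i-gX_i,fX_i\rangle-\varrho J(g,f).\tag{A.5}$$

Since $Y_i-gX_i=(\beta-g)X_i+\varepsilon_i$, the Cauchy–Schwarz inequality yields

$$N(f)^2\le\|\beta-g\|_{\Gamma_n}\|f\|_{\Gamma_n}+\|U_n\|\|f\|+\varrho\sqrt{J(g)J(f)}.$$

By the definition of $N$ and by (A.4), it follows that

$$N(f)\le M\|\beta-g\|+K\|U_n\|/\sqrt\varrho+\sqrt{\varrho J(g)}.$$

On the other hand, (A.2) and (A.4) give

$$\|f\|_{\Gamma_X}^2+\varrho\|f\|^2\le\|f\|_{\Gamma_n}^2+(\eta_n+\varrho)\|f\|^2\le\big(1+K^2+K^2\eta_n/\varrho\big)N(f)^2.$$

Now $\widehat\beta-\beta=f+(g-\beta)$, and $\|g-\beta\|_{\Gamma_X}^2+\varrho\|g-\beta\|^2\le(M^2+1)\|g-\beta\|^2$. Combining these bounds and taking the infimum over $g$, we get

$$\big\|\widehat\beta-\beta\big\|_{\Gamma_X}^2+\varrho\big\|\widehat\beta-\beta\big\|^2\le C\Big(1+\frac{\eta_n}\varrho\Big)\Big(a_n+\frac{\|U_n\|^2}\varrho\Big)\quad\text{on }\Omega_n,\tag{A.6}$$

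where $C$ depends only on $c$ and $M$. No independence was used, so (A.6) holds in both settings.

*The stochastic terms.* Both $\Omega_n$ and $\eta_n$ are determined by $X_1,\dots,X_n$. By (A.1), (H.3) and Markov's inequality, $\eta_n/\varrho=O_P(1)$ and $\mathsf E_{\boldsymbol X}\|U_n\|^2=O_P(1/n)$. Applying $\mathsf E_{\boldsymbol X}$ to (A.6) gives the bound $O_P(a_n+1/(n\varrho))$. Moreover $n\varrho\to\infty$ by (H.3).

*The approximation term.* Let $u$ be a polynomial in one variable and let $q\ge1$. On each of $k$ equal subintervals, replace $u^{(q)}$ by its value at the left endpoint. Integrate this step function $q$ times, with the initial values $u^{(j)}(0)$, $j<q$. The result is a spline of degree $q$ whose derivatives of orders $0,\dots,q-1$ converge uniformly to those of $u$ as $k\to\infty$.

Taking sums of products, we find for every polynomial $\pi(s,t)$ splines $g_n\in\mathcal S$ with $\|g_n-\pi\|\to0$ and $J(g_n)\to J(\pi)$. Since $\varrho\to0$, this gives $\limsup a_n\le\|\beta-\pi\|^2$. Polynomials are dense in $L^2([0,1]^2)$, so $a_n\to0$.

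The last assertion of the theorem follows from Jensen's inequality. $\square$

### Proof of (A.1) in the autoregressive setting

We use the recursion for $X_i\otimes X_i$, as in Bosq [2, Chapter 4]. Let

$$W_i=X_{i+1}\otimes X_{i+1}-TX_i\otimes TX_i-\mathsf E\,\varepsilon_1\otimes\varepsilon_1.$$

By (3), both $W_i$ and $X_i\otimes\varepsilon_i$ are functions of $(\varepsilon_j)_{j\le i}$ with conditional mean zero given $(\varepsilon_j)_{j<i}$. Both sequences are stationary, and square integrable by (H.2). The terms of each sequence are therefore orthogonal, and its sample mean has second moment $O(1/n)$. This proves the claim for $U_n$.

The relation $\mathsf EW_i=0$ reads $\mathsf E\,\varepsilon_1\otimes\varepsilon_1=\Gamma_X-T\Gamma_XT^*$. Consequently $D=\Gamma_n-\Gamma_X$ satisfies $D-TDT^*=R$, where

$$R=\frac1n\sum_{i=1}^nW_i-\frac1n\big(X_{n+1}\otimes X_{n+1}-X_1\otimes X_1\big),\qquad\mathsf E\|R\|^2=O(1/n).$$

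Iteration gives $D=\sum_{j\ge0}T^jR(T^*)^j$. Hence $\eta_n\le\|R\|\sum_{j\ge0}\|T^j\|_{\rm op}^2$, and the series converges. $\square$

### Proof of Theorem 3

The estimator depends on $X_n$, so we compare it with one that ignores the last observations. Let $\ell=\lfloor n^{1/5}\rfloor$ and $\nu=n-\ell$. Define $\widetilde\beta$ by (4) with the sum restricted to $i<\nu$ and the factor $1/n$ unchanged. Put $h=\widetilde\beta-\beta$, which is a function of $X_1,\dots,X_\nu$.

The kernel $\widetilde\beta$ is the estimator in $\mathcal S$ for sample size $\nu-1$ and penalty parameter $n\varrho/(\nu-1)$. For large $n$ this parameter lies in $[\varrho,2\varrho]\subset(0,1]$. Thus (A.6), (A.1) and $a_n\to0$ give $\|h\|_{\Gamma_X}^2+\varrho\|h\|^2=o_P(1)$. By (H.3),

$$\|h\|_{\Gamma_X}=o_P(1),\qquad\|h\|=o_P(n^{1/4}).\tag{A.7}$$

*Prediction with $\widetilde\beta$.* By (3), $X_n=T^\ell X_\nu+V$, where $V=\sum_{j<\ell}T^j\varepsilon_{n-1-j}$ is centered and independent of $X_1,\dots,X_\nu$. Hence $\mathsf E\|fV\|^2\le\mathsf E\|fX_n\|^2=\|f\|_{\Gamma_X}^2$ for every nonrandom kernel $f$. Conditioning on $X_1,\dots,X_\nu$ and using (A.7), we get, for every $\delta>0$,

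$$P(\|hV\|>\delta)\le\mathsf E\min\big(1,\delta^{-2}\|h\|_{\Gamma_X}^2\big)\to0.$$

Also $\|hT^\ell X_\nu\|\le\|h\|\,\|T^\ell\|_{\rm op}\|X_\nu\|=o_P(1)$, because $n^{1/4}\|T^\ell\|_{\rm op}\to0$. Therefore $\|hX_n\|=o_P(1)$.

*Comparison with $\widehat\beta$.* On $\Omega_n\cap\Omega_{\nu-1}$, apply (A.5) with $g=\widetilde\beta$ and $f=\widehat\beta-\widetilde\beta$. By the normal equations of $\widetilde\beta$, the terms with $i<\nu$ cancel the penalty term. What remains is

$$N(f)^2=\frac1n\sum_{i=\nu}^n\langle\varepsilon_i-hX_i,fX_i\rangle.$$

By (A.4), (A.7) and stationarity,

$$\|f\|\le\frac{K^2}{n\varrho}\sum_{i=\nu}^n\big(\|\varepsilon_i\|\|X_i\|+\|h\|\|X_i\|^2\big)=O_P\big(n^{-1/2}\,\ell\,n^{1/4}\big)=o_P(1).$$

Finally, $\|\widehat\beta X_n-\beta X_n\|\le\|f\|\|X_n\|+\|hX_n\|=o_P(1)$. $\square$
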